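\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Dmi}{\mathcal{D}_{min}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\col}{\mathit{col}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}

\title{Disjunctions Needed to Represent Repairs in the Worst Case:\\
$2^{n-n^{1/2+o(1)}}$ for Two Keys, $2^{n-\mathrm{polylog}\,n}$ for $A\to B$, $B\to C$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how large the canonical disjunctive database representing the subset repairs of a relation with $n$ facts can be. It always has fewer than $2^n$ disjunctions, and we ask how far this bound can be improved for a fixed set of functional dependencies. We show that for $\{A\to B,\ B\to C\}$ it can be improved only by a quasi-polynomial factor: $2^{n-O(\log^5 n)}$ disjunctions may be needed. For two incomparable keys we prove upper and lower bounds that meet at $2^{n-n^{1/2+o(1)}}$. Finally, we show that for every set of at most two functional dependencies the worst case is $2^{n-\delta}$ with $\delta$ polylogarithmic, $n^{1/2+o(1)}$, or linear, and we give a criterion that tells which. The criterion extends to larger sets, except for one class that includes three or more keys.
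\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can be regarded as a description of its \emph{repairs}, the consistent databases closest to it~\cite{ABC}. Molinaro, Chomicki and Marcinkowski~\cite{MCM} proposed to store the repairs as the minimal models of a \emph{disjunctive database}, that is, a set of disjunctions of facts. They proved that one such database, the \emph{canonical} one, is contained in all the others. Its size is therefore the unavoidable cost of this representation.

\begin{example}
Let both $Name$ and $Room$ be keys of the following relation.
\begin{center}
\begin{tabular}{c|c|c|}
\cline{2-3}
 & $Name$ & $Room$\\ \cline{2-3}
$t_1$ & $ann$ & $101$\\
$t_2$ & $bob$ & $101$\\
$t_3$ & $bob$ & $102$\\ \cline{2-3}
\end{tabular}
\end{center}
The repairs are $\{t_1,t_3\}$ and $\{t_2\}$, and the canonical disjunctive database is $\{t_1\vee t_2,\ t_2\vee t_3\}$. Its disjunctions are the minimal sets of facts that meet every repair.
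\end{example}

For a relation with $n$ facts, \cite{MCM} gives the upper bound of $2^n-1$ disjunctions. It also gives examples with $2^{n/2}$ disjunctions for one functional dependency and $\Theta(n2^{n/3})$ for two keys. Sperner's theorem lowers the upper bound to $2^n/\sqrt n$.

In graph theory the same objects appear as the \emph{minimal clique transversals} of the complement of the conflict graph. Their maximum cardinality and their structure are studied in~\cite{MU,BGMTU}. For $P_4$-free graphs they are the maximal independent sets~\cite{KLNSW} (see also \cite[Theorem~3.13]{BGMTU}), so their number can reach, but not exceed, $3^{n/3}$~\cite{MM}. We know of no better published bounds for functional dependencies. Hypergraphs with many minimal transversals are easy to build from threshold functions~\cite{CCGK}. The difficulty here is that the hypergraph must consist of \emph{all} the repairs of a relation.

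In this paper we write the worst-case number of disjunctions as $2^{n-\delta}$ and study the \emph{deficiency} $\delta$. We show that for two incomparable keys
\[
\Omega(\sqrt n)\ \le\ \delta\ \le\ \sqrt n\cdot 2^{O(\sqrt{\log n})}.
\]
Equivalently, the maximum over bipartite graphs with $n$ edges of the number of minimal edge sets meeting all maximal matchings is $2^{n-n^{1/2+o(1)}}$. The examples come from Ruzsa--Szemer\'edi graphs, and the bound that matches them comes from a matroid exposure argument.

Next, we show that the square root is not a barrier for non-key dependencies. For $\{A\to B,\ B\to C\}$, for $\{AB\to C,\ C\to B\}$, and for every set satisfying a simple condition on closures, $\frac12\log n\le\delta\le O(\log^5 n)$. In particular, a graph can have $2^{n-O(\log^5n)}$ minimal clique transversals. Finally, we classify all sets of at most two functional dependencies.

Sets of functional dependencies have been classified by the complexity of counting repairs~\cite{LK} and of finding a largest repair~\cite{LKR}. We borrow two devices from these papers: fact-wise reductions (Lemma~\ref{lem:embed}) and the recursive simplification of a set of dependencies (Theorem~\ref{th:class}). Our bounds need no complexity assumptions.

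Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:col} develops the tools shared by our constructions. Section~\ref{sec:keys} treats two keys. Section~\ref{sec:fd} treats general functional dependencies. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

\subsection{Inconsistent databases}

We fix a set $U$ of attributes and a set $F$ of functional dependencies over $U$. Constants in asymptotic notation may depend on both, and $\log$ is to base $2$. The closure of $X\subseteq U$ under $F$ is $X^+$, and $X$ is \emph{closed} if $X^+=X$. Two facts \emph{conflict} if together they violate $F$. This happens exactly when the set of attributes on which they agree is not closed. A \emph{repair} of a relation $r$ is a maximal conflict-free subset of $r$.

\subsection{Disjunctive databases}

A \emph{transversal} of a family of sets is a set meeting each member. A transversal $T$ is minimal iff every $t\in T$ has a \emph{witness}, that is, a member $M$ with $M\cap T=\{t\}$.

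The minimal models of a disjunctive database are the minimal transversals of its disjunctions, and taking minimal transversals is an involution on antichains~\cite{EF70}. By \cite[Theorem~2]{MCM}, the disjunctions of the canonical database $\Dmi$ of $r$ are therefore the minimal transversals of the repairs of $r$. We denote their number by $\tau(r)$ and put
\[
\delta(r)=|r|-\log\tau(r),\qquad \delta_F(n)=\min_{|r|=n}\delta(r).
\]
The number of occurrences of facts in $\Dmi$, which is the size measure of~\cite{MCM}, lies between $\tau(r)$ and $|r|\,\tau(r)$. By Sperner's theorem, $\delta(r)\ge\max\{1,\frac12\log|r|\}$ for nonempty $r$.

\subsection{Matchings}

Let $S$ be the edge set of a bipartite graph with sides $L$ and $R$, and let $\nu(S)$ be the size of a maximum matching. We use the following classical facts; see~\cite{Sch}.
\begin{itemize}
\item The subsets of $L$ covered by some matching are the independent sets of a matroid. Its bases are the sets of left ends of maximum matchings. The same holds for $R$.
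\item (Mendelsohn--Dulmage) If one matching covers $X\subseteq L$ and another covers $Y\subseteq R$, then some matching covers $X\cup Y$.
\item (K\H{o}nig) Some set of $\nu(S)$ vertices meets all the edges.
\end{itemize}

\section{Colored graphs for representing relations}\label{sec:col}

A \emph{colored graph} is a simple bipartite graph in which every left vertex $a$ has a color $\col(a)$. Two distinct edges \emph{conflict} if they share their left end, or if they share their right end and their left ends have different colors. Repairs, $\tau$ and $\delta$ are defined as for relations, with edges in place of facts. The graph is \emph{rainbow} if all colors are distinct; its repairs are then its maximal matchings. Adding an isolated edge with a new color does not decrease $\tau$.

A pair $(X,Y)$ of non-closed sets of attributes is \emph{crossing} if $X\cap Y$ is closed. It is \emph{strong} if both $X\cap Y$ and $X\cap Y^+$ are closed. Two incomparable keys form a crossing pair. The pair $(A,B)$ is strong for $\{A\to B,\ B\to C\}$, and $(AB,C)$ is strong for $\{AB\to C,\ C\to B\}$.

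\begin{lemma}\label{lem:embed}
Let $H$ be a colored graph with $n$ edges. If $F$ has a strong pair, or if $F$ has a crossing pair and $H$ is rainbow, then $\delta_F(n)\le\delta(H)$.
\end{lemma}

\begin{proof}
Let $(X,Y)$ be the pair. We map the edge $ab$ to the fact with the following values.
\[
\begin{array}{c|c|c|c|c|c}
X\cap Y & (X\cap Y^+)\setminus Y & X\setminus Y^+ & Y\setminus X & Y^+\setminus(X\cup Y) & \text{all others}\\ \hline
0 & \col(a) & a & b & (b,\col(a)) & (a,b)
\end{array}
\]
The facts of two distinct edges agree exactly on
\begin{itemize}
\item $X$, if the left ends coincide;
\item $Y$ or $Y^+$, if the right ends coincide and the colors are different or equal, respectively;
\item $X\cap Y$ or $X\cap Y^+$, if the edges are disjoint and the colors are different or equal, respectively.
\end{itemize}
The cases $Y^+$ and $X\cap Y^+$ do not occur in a rainbow graph, and $Y^+\neq U$ for a strong pair. Hence the map is injective, and it preserves both conflicts and their absence.
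\end{proof}

The next lemma lets us discard unwanted repairs at the price of a few edges. Its gadget is a satisfiability encoding of the kind used in hardness proofs for repairs, as in~\cite{CM}.

Consider a Boolean circuit of fan-in two whose outputs are labeled by distinct left vertices of a colored graph. Each input \emph{selects} the set of vertices whose output is $1$. Let $\W$ be the family of all selected sets. A repair is \emph{admissible} if it covers all the vertices of some member of $\W$. The size of the circuit counts inputs, gates and outputs.

\begin{lemma}\label{lem:control}
Let $\Gamma$ be a colored graph and let $\W$ be given by a circuit of size $s$. There is a colored graph $H$ with $|E(\Gamma)|+O(s)$ edges such that $\tau(H)$ is at least the number of minimal transversals of the admissible repairs of $\Gamma$. If $\Gamma$ is rainbow, so is $H$.
\end{lemma}

\begin{proof}
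Let $\varphi$ be the usual 3-CNF of size $O(s)$, with one variable for each input and gate, whose models are the evaluations of the circuit. We add to $\Gamma$ \emph{open} and \emph{barred} edges, giving each new left vertex a new color.
\begin{itemize}
\item For a variable $x$, we add a left vertex $x^0$, right vertices $[x]$ and $[\neg x]$, and open edges $x^0[x]$ and $x^0[\neg x]$.
\item For a clause $\ell_1\vee\dots\vee\ell_k$, we add left vertices $u_1,\dots,u_k$, right vertices $w_1,\dots,w_{k-1}$, all open edges $u_iw_j$, and barred edges $u_i[\ell_i]$.
\item For an output labeled $a$ and carried by the variable $x$, we add the barred edge $a[\neg x]$.
\end{itemize}
Let $T_0$ be the set of barred edges. We show that (1) a repair of $H$ avoiding $T_0$ restricts to an admissible repair of $\Gamma$, and (2) every admissible repair arises in this way.

(1) Let $M$ be such a repair. No open edge meets $\Gamma$, so $M\cap E(\Gamma)$ is a repair of $\Gamma$. By maximality, $M$ contains exactly one edge at each $x^0$. Call $\ell$ true if $[\ell]$ is covered. If $y[\ell]$ is barred and $\ell$ is false, maximality forces $y$ to be covered. The vertices $u_1,\dots,u_k$ of a clause cannot all be covered, so $\varphi$ is satisfied. Every vertex selected by this evaluation is covered.

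(2) Take an admissible repair and an evaluation whose selected set it covers. Add the edges $x^0[\ell]$ for the true literals. For each clause, choose a true $\ell_i$ and match the other $u$'s with the $w$'s. Every omitted edge conflicts with a chosen one.

Now let $T$ be a minimal transversal of the admissible repairs. By (1), $T\cup T_0$ is a transversal of the repairs of $H$. By (2), for each $t\in T$ some repair of $H$ meets $T\cup T_0$ only in $t$. So any minimal transversal inside $T\cup T_0$ meets $E(\Gamma)$ exactly in $T$.
\end{proof}

\section{Two keys}\label{sec:keys}

Under two keys, a fact can be viewed as an edge joining its two key values, and the repairs are the maximal matchings of the resulting bipartite multigraph. We first construct graphs with many minimal transversals, and then prove that they are nearly optimal.

\paragraph{\emph{Lower bound.}}
We use the graphs of Ruzsa and Szemer\'edi~\cite{RS}, which are almost dense and yet split into few induced matchings. A small circuit can select one of these matchings and demand a majority of its edges.

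\begin{proposition}\label{pro:low}
If $F$ has a crossing pair, then $\delta_F(n)\le\sqrt n\cdot2^{O(\sqrt{\log n})}$.
\end{proposition}

\begin{proof}
Let $N$ be a power of two, and let $B\subseteq\{0,\dots,N/2-1\}$ be a set of $2h$ integers with no three-term arithmetic progression. Take two copies $L,R$ of $\mathbb Z_N$ and the disjoint edge sets
\[
E_z=\{(z+b,\ z+2b) : b\in B\},\qquad z\in\mathbb Z_N .
\]
An edge from $z+b$ to $z+2b'$, with $b,b'\in B$, gives $b+b''=2b'$ for some $b''\in B$, and so $b=b'$. Thus each $E_z$ is an induced matching. Attach to each $y\in R$ a new pendant left vertex $\hat y$, and let $\Gamma$ be the resulting rainbow graph. Let $\W$ consist of the sets
\[
(z+B')\cup\{\hat y : y\notin z+2B\},\qquad z\in\mathbb Z_N,\quad B'\subseteq B,\quad |B'|=h+1,
\]
where $2B=\{2b:b\in B\}$. This family is given by a circuit of size $O(N\log N)$. The circuit reads $z$ and $B'$, replaces $B'$ by a fixed set if its cardinality is wrong, and shifts by $z$ using $\log N$ layers of multiplexers.

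A repair covering such a set matches $z+B'$ into $z+2B$, so it contains $h+1$ edges of $E_z$. Conversely, any $h+1$ edges of $E_z$, together with the pendant edges at all other right vertices, form an admissible repair. Hence every set that consists of exactly $h$ edges from each $E_z$ is a minimal transversal of the admissible repairs. By Lemma~\ref{lem:control}, for some constant $c$ there is a rainbow graph $H$ with at most $2hN+cN\log N$ edges and
\[
\tau(H)\ge\binom{2h}{h}^N\ge 2^{2hN-N\log(2h+1)} .
\]

By Behrend's theorem~\cite{Beh}, $B$ can have any even size up to $N2^{-O(\sqrt{\log N})}$. Given a large $n$, choose $N=\sqrt n\cdot2^{O(\sqrt{\log n})}$ so that this limit exceeds $n/N$. Put $h=\lfloor(n-cN\log N)/(2N)\rfloor$ and pad $H$ to $n$ edges. Then $\delta(H)=O(N\log N)$, and Lemma~\ref{lem:embed} applies.
\end{proof}

\paragraph{\emph{Upper bound.}}
Let $H$ be a simple bipartite graph with sides $L,R$. Let $T$ be a uniformly random set of edges and $S=E(H)\setminus T$. We denote by $\mathcal M$ the event that $T$ is a minimal transversal of the maximal matchings of $H$, so that $\Pr[\mathcal M]=2^{-\delta(H)}$.

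A vertex is \emph{avoidable} if some maximum matching of $S$ misses it. The other vertices are the coloops of the two matroids of $S$, that is, the elements lying in every basis. No edge of $S$ joins two avoidable vertices. Otherwise, by the Mendelsohn--Dulmage theorem, one maximum matching would miss both, and it could be enlarged. Let
\[
K=\{v : v\text{ is avoidable and has an avoidable neighbor in }H\}.
\]
The next two lemmas show that $K$ is large whenever $\mathcal M$ holds, but is unlikely to contain any given large set.

\begin{lemma}\label{lem:cover}
If $\mathcal M$ holds, then every edge of $T$ has an end in $K$.
\end{lemma}

\begin{proof}
Let $ab\in T$ have witness $M$. If $a$ and $b$ are both avoidable, they are in $K$. So assume by symmetry that $a\in L$ is a coloop. The left ends of $M-ab$ are independent, and they remain so when $a$ is added. Extend this set to a basis $C$.

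The vertices of $L\setminus C$ are avoidable and are missed by $M$. Since $M$ is maximal, $Y=N_H(L\setminus C)$ consists of right ends of $M$, and so $Y-b$ is independent. If $Y$ were independent, some matching in $S$ would cover $C\cup Y$. This set meets every edge of $H$, so that matching would be maximal in $H$ and disjoint from $T$, which is impossible. Thus $Y$ is dependent. It follows that $b\in Y$ and that $b$ is not a coloop, so $b\in K$.
\end{proof}

\begin{lemma}\label{lem:expose}
Let $X$ be a set of vertices on one side of $H$. Conditioned on any outcome of the edges not meeting $X$, we have $\Pr[X\subseteq K]\le(7/8)^{|X|}$.
\end{lemma}

\begin{proof}
Let $X=\{b_1,\dots,b_p\}\subseteq R$, and let $S_0$ be the fixed set of edges of $S$ not meeting $X$. The dual of the matroid of $S_0$ on $L$ has the rank function
\[
\rho(Y)=|Y|+\nu(S_0-Y)-\nu(S_0).
\]
We first (1) express a consequence of $X\subseteq K$ in terms of $\rho$, and then (2) bound its probability.

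(1) Suppose that $X\subseteq K$, and let $Y=N_S(X)$. All vertices of $Y$ are coloops for $S$, so $\nu(S-Y)=\nu(S)-|Y|$. Since $S-Y=S_0-Y$, we get
\[
\rho(Y)=\nu(S)-\nu(S_0)\le p .
\]
If $a\in L$ is avoidable, then $a\notin Y$ and $\nu(S-Y-a)\ge\nu(S-a)-|Y|=\nu(S)-|Y|$. Hence $\rho(Y+a)>\rho(Y)$. So each $b_i$ has a neighbor in $H$ outside the $\rho$-span of $Y$.

(2) Expose the edges at $b_1,\dots,b_p$ in turn, and put $Y_i=N_S(\{b_1,\dots,b_i\})$. Before step $i$, choose a basis $I_i$ of $N_H(b_i)$ in the dual matroid contracted by $Y_{i-1}$. Let $r_i=|I_i|$, and let $\xi_i$ be the number of edges of $S$ from $b_i$ to $I_i$. Given the past, $\xi_i$ is binomial with parameters $r_i$ and $1/2$.

We have $\rho(Y_i)-\rho(Y_{i-1})\ge\xi_i$. Moreover, if $\xi_i=r_i$, then $Y_i$ spans $N_H(b_i)$. By (1), the event $X\subseteq K$ thus implies $\sum_i\xi_i\le p$ and $\xi_i<r_i$ for all $i$. Its indicator is therefore at most
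\[
\prod_{i=1}^p \mathbf 1[\xi_i<r_i]\,(2/3)^{\xi_i-1}.
\]
Given the past, the $i$-th factor has expectation $\frac32\big((5/6)^{r_i}-(1/3)^{r_i}\big)$. This equals $0$, $3/4$ and $7/8$ for $r_i=0,1,2$. For $r_i\ge3$ it is at most $\frac32(5/6)^3<7/8$.
\end{proof}

\begin{lemma}\label{lem:stars}
If $H$ contains $s$ vertex-disjoint stars with $100$ leaves each, then $\Pr[\mathcal M]\le0.98^{s/2}$.
\end{lemma}

\begin{proof}
Let $W$ be a set of at least $s/2$ centers lying on the same side. For $X\subseteq W$, let $p_X$ be the probability that $\mathcal M$ holds and $W\setminus K=X$. Lemma~\ref{lem:expose} gives $p_X\le(7/8)^{|W|-|X|}$.

For a second bound, expose the $100|X|$ edges of the stars centered in $X$. Let $Y$ be the set of leaves whose star edge is in $T$, and let $H'$ be $H$ without these $|Y|$ edges. In the event considered, $Y\subseteq K$ by Lemma~\ref{lem:cover}. An avoidable neighbor of a vertex of $Y$ is then itself in $K$, and so it is not in $X$. Hence $Y$ is also contained in the set $K$ defined from $H'$ and $S$. No exposed edge of $H'$ meets $Y$, so by Lemma~\ref{lem:expose} this has conditional probability at most $(7/8)^{|Y|}$. Averaging over $Y$ gives $p_X\le(15/16)^{100|X|}$.

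Taking the geometric mean of the two bounds, we obtain
\[
\Pr[\mathcal M]=\sum_{X\subseteq W}p_X\le\Big(\sqrt{7/8}+(15/16)^{50}\Big)^{|W|}\le0.98^{|W|}.\qedhere
\]
\end{proof}

\begin{proposition}\label{pro:up}
There is a constant $c>0$ such that the maximal matchings of any bipartite multigraph with $n\ge1$ edges have at most $2^{n-c\sqrt n}$ minimal transversals.
\end{proposition}

\begin{proof}
An edge of a witness can be replaced by a parallel edge, so a minimal transversal is a union of parallel classes. Deleting parallel copies therefore does not decrease $\tau$. Since $x-c\sqrt x$ increases for $x\ge1$ and $c\le1$, we may assume that the graph $H$ is simple. Let $\Delta$ be its maximum degree and $\nu=\nu(H)$. We show that (1) $\delta(H)\ge\Delta$, and (2) $\delta(H)=\Omega(\nu)$ once $\nu$ exceeds a constant. The claim follows, because $n\le\nu\Delta$ by K\H{o}nig's theorem.

(1) Let $T$ and $T'$ be minimal transversals that agree outside the edges at a vertex $v$. A matching has at most one edge at $v$, so $T\cap T'$ is a transversal, and $T=T'$. Hence $\tau(H)\le2^{n-\Delta}$.

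(2) Put $\gamma=2^{-200}/40000$ and assume $\nu\ge8/\gamma$. Let $Z$ be the vertex set of a maximal family of disjoint stars with $100$ leaves. If $|Z|\ge\gamma\nu/4$, we apply Lemma~\ref{lem:stars}. Otherwise $H-Z$ has maximum degree at most $99$ and a matching of size at least $\nu/2$. From it we greedily select an induced matching $I$ of size at least $\nu/40000$, as each choice rules out fewer than $20000$ edges.

Call $e\in I$ \emph{blocked} if $T$ contains all edges of $H-Z$ that meet $e$, including $e$ itself. These events are independent, and each has probability at least $2^{-200}$. By Chernoff's bound, with probability at least $1-\exp(-\gamma\nu/8)$ there are at least $\gamma\nu/2\ge|Z|+2$ blocked edges.

Suppose this happens, and let $M$ be any maximal matching of $H$. Each blocked edge is met by an edge of $M$, and no edge meets two of them. At most $|Z|$ edges of $M$ meet $Z$, so $|M\cap T|\ge2$. Thus $T$ is nonempty and none of its elements has a witness, so $\mathcal M$ fails.
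\end{proof}

\begin{theorem}\label{th:keys}
If $F$ consists of two incomparable keys, then $\Omega(\sqrt n)\le\delta_F(n)\le\sqrt n\cdot2^{O(\sqrt{\log n})}$.
\end{theorem}

\begin{proof}
Immediate from Propositions~\ref{pro:low} and~\ref{pro:up}.
\end{proof}

\section{Functional dependencies}\label{sec:fd}

In this section we show that a strong pair brings the deficiency down to a power of $\log n$. We then describe the sets of dependencies that have no strong pair.

\paragraph{\emph{Strong pairs.}}
In Proposition~\ref{pro:low} the circuit addresses every vertex separately, and its edges are lost for the count. With colors, one pendant edge can switch on or off a large set of edges at the same right vertex. Switched-on edges that lie in $T$ force their left ends to be matched elsewhere. We arrange a polylogarithmic number of such demands, each exceeding the available supply by exactly one. Removing from $T$ any one edge involved then makes some demand satisfiable.

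\begin{theorem}\label{th:strong}
If $F$ has a strong pair, then $\frac12\log n\le\delta_F(n)\le O(\log^5n)$.
\end{theorem}

\begin{proof}
The left inequality is Sperner's. For the right one, we (1) describe a random experiment, (2) turn each good outcome into a colored graph with a minimal transversal, (3) show that one graph receives many transversals, and (4) adjust the number of edges to $n$.

\medskip\noindent
(1) Let $m$ be large, $d=80\ln m$, and $k=\lceil c_0d^2\ln m\rceil$ for a sufficiently large constant $c_0$. Take ordered sets $L$ and $R$ with $|L|=32m$ and $|R|=m$. Let $G$ contain each pair in $L\times R$ independently with probability $d/m$, and split its edges into $S$ and $T$ by fair coins. For $i=1,\dots,k$, choose $A_i\subseteq L$ and $Q_i\subseteq R$ by including each vertex independently with probability $1/d$. Let $D_i$ be a uniformly random subset of $A_i$. Put $A_0=D_0=\emptyset$.

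A \emph{mode} consists of an index $i$ and a set $P\subseteq R$. The $2k$ \emph{main} modes are $(i,\emptyset)$ and $(i,Q_i)$ for $i=1,\dots,k$. For each integer $0\le q\le m/d$ there are also $m$ \emph{spare} modes, in which $i=0$ and $P$ consists of the first $q$ vertices of $R$. Spare modes serve only to adjust the number of edges. There are at most $m^2$ modes in all.

For a mode $j=(i,P)$, let $M_j$ be the lexicographically first maximum matching of $S$ between $D_i$ and $P$, and put
\begin{equation}\label{eq:f}
f_j=m-|P|+1-(|D_i|-|M_j|).
\end{equation}
Let $B_j$ consist of the first $2f_j$ vertices of $L\setminus A_i$ that have no $G$-neighbor in $P$. Let $C_j$ be a uniformly random $f_j$-element subset of $B_j$. Let $Z_j$ consist of $C_j$ and the vertices of $D_i$ missed by $M_j$, so that $|Z_j|=|R\setminus P|+1$.

An outcome is \emph{good} if the following hold.
\begin{itemize}
\item[(a)] All degrees in $G$ are at most $64d$, and $|A_i|\le64m/d$ and $|Q_i|\le2m/d$ for all $i$. For every mode $(i,P)$, at least $3m$ vertices of $L\setminus A_i$ have no neighbor in $P$. (Then $m/2\le f_j\le m+1$, and $B_j$ exists.)
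\item[(b)] For every edge $ab$ of $G$ there is an $i$ such that $a\in D_i$, $b\in Q_i$, no other neighbor of $a$ is in $Q_i$, and no other neighbor of $b$ is in $A_i$.
\item[(c)] $S$ has a matching covering $R$. For every mode $j=(i,P)$ and every $z\in Z_j$, it has a perfect matching between $Z_j-z$ and $R\setminus P$.
\end{itemize}

We check that an outcome is good with probability $1-o(1)$. Property (a) follows from Chernoff's bound; the last count has mean at least $(32e^{-2}-o(1))m>4m$. For (b), fix a graph $G$ with degrees at most $64d$. Each $i$ works for a given edge independently with probability at least $(2d^2)^{-1}(1-1/d)^{128d}=\Omega(d^{-2})$. A union bound over the edges suffices if $c_0$ is large.

For (c), observe that $Z_j$ is chosen without looking at the pairs in $L\times(R\setminus P)$. Each of these pairs is in $S$ independently with probability $d/(2m)$. Consider a random bipartite graph with this density and $N$ vertices on each side, where $m/2\le N\le m$. If it has no perfect matching, then by K\H{o}nig's theorem there is no edge between some $s$ vertices on one side and some $N+1-s\ge s$ vertices on the other. This has probability at most
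\[
2\sum_{s\ge1}m^{2s}e^{-ds/8}=O(m^{-8}).
\]
There are $O(m^3)$ pairs $(j,z)$, and the first $m$ vertices of $L$ serve for the matching covering $R$.

\medskip\noindent
(2) Fix a good outcome and a set $J$ of $O(\log^3m)$ modes that includes the main ones. The \emph{blocks} are the indexed sets $A_1,\dots,A_k$ and $B_j$ for $j\in J$. The \emph{marked} vertices of $A_i$ are those of $D_i$, and the marked vertices of $B_j$ are those of $C_j$.

Color $L$ greedily with $O(d^2)$ colors, so that vertices with a common neighbor in $G$ get different colors. We obtain $\Gamma$ from $G$ by adding, for each block and each color $c$ occurring in it:
\begin{itemize}
\item a right vertex $v$, joined by \emph{block edges} to the vertices of color $c$ in the block;
\item two pendant left vertices attached to $v$, namely $\on(v)$ of color $c$ and $\off(v)$ of a new color.
\end{itemize}
In mode $j=(i,P)$, the blocks $B_j$ and (if $i\geq1$) $A_i$ are \emph{active}, and so are their vertices $v$. The two active blocks are disjoint. Let $W_j$ contain $\on(v)$ for every active $v$ and $\off(v)$ for every other $v$, and let $\W=\{W_j:j\in J\}$. There are $O(|J|d^2)=O(\log^5m)$ pendant vertices, and a circuit of size $O(\log^5m)$ computes $W_j$ from the index $j$. Unused indices are sent to a fixed mode.

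Let $T^*$ consist of $T$ and, for each block, the block edges at its marked vertices. We claim that $T^*$ is a minimal transversal of the admissible repairs of $\Gamma$.

Suppose first that a repair $M$ covers $W_j$, where $j=(i,P)$, and avoids $T^*$. Then $M$ contains no block edge at an inactive $v$, and all its edges at an active $v$ have the color of $\on(v)$. Let $a\in D_i\cup C_j$. The unique active block edge at $a$ is not in $M$, and it has no conflict with $M$ at its right end. By maximality $M$ covers $a$, and it can do so only by an edge of $S$.

By the choice of colors, $M\cap E(G)$ is a matching. It matches at most $|M_j|$ vertices of $D_i\cup C_j$ into $P$, since $C_j$ has no neighbor there, and at most $m-|P|$ into $R\setminus P$. By (\ref{eq:f}), the total is at most $|D_i\cup C_j|-1$, a contradiction. So $T^*$ is a transversal.

Now let $t\in T^*$ have left end $a$. We choose a mode $j=(i,P)$ with $a\in Z_j$.
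\begin{itemize}
\item If $t$ is a block edge of some $B_j$, we take that mode $j$.
\item If $t$ is a block edge of some $A_i$, we take $(i,\emptyset)$.
\item If $t=ab\in T$, we take $(i,Q_i)$ with $i$ given by (b). Then $M_j$ misses both $a$ and $b$.
\end{itemize}
The union of $M_j$ and a perfect matching between $Z_j-a$ and $R\setminus P$ is a matching in $S$ covering $(D_i\cup C_j)-a$. In the third case we add $t$ to it. By (c) and the Mendelsohn--Dulmage theorem, some matching $M\subseteq S\cup(\{t\}\cap E(G))$ covers the same left vertices and also all of $R$.

Add to $M$ the pendant edges at $W_j$, and the active block edge of each vertex of an active block that $M$ misses. The resulting set has no conflicts. It is also maximal, because
\begin{itemize}
\item an omitted edge of $G$ conflicts with the edge of $M$ at its right end;
\item an inactive block edge conflicts with the edge at $\off(v)$;
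\item an omitted active block edge has its left end covered;
\item the two pendant edges at any $v$ conflict with each other.
\end{itemize}
So it is an admissible repair. It meets $T^*$ in at most $t$, hence exactly in $t$. This proves the claim.

\medskip\noindent
(3) Fix $G$ and all the sets $A_i,Q_i$ so that the conditional probability of a good outcome is at least $1/2$. On good outcomes, the numbers $f_j$ of the main modes take at most $(m+1)^{2k}$ joint values. Fix one such value so that the event $\mathcal E$, that the outcome is good and has this value, has probability at least $\frac12(m+1)^{-2k}$. For a spare mode, $f_j=m+1-q$ is constant.

For any fixed $J$, all outcomes in $\mathcal E$ thus have the same blocks, the same $\Gamma$ and the same $\W$. The number of edges of $G$ and block edges is
\[
e(J)=|E(G)|+\sum_i|A_i|+\sum_{j\in J}2f_j .
\]
The set $T^*$ determines $T$, all $D_i$, and $C_j$ for $j\in J$. So the probability that $\mathcal E$ occurs with a given $T^*$ is at most
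\[
2^{-|E(G)|-\sum_i|A_i|}\prod_{j\in J}\binom{2f_j}{f_j}^{-1}\le2^{-e(J)}(2m+3)^{|J|}.
\]
Hence $\mathcal E$ yields at least $2^{e(J)-O(\log^4m)}$ different sets $T^*$. By Lemma~\ref{lem:control}, there is a colored graph $H$ with $e(J)+O(\log^5m)$ edges and $\tau(H)\ge2^{e(J)-O(\log^4m)}$.

\medskip\noindent
(4) Let $J_0$ be the set of main modes. By (a), $e(J_0)\le c_1m\log^3m$ for a constant $c_1$. Given a large $n$, take the largest $m$ with $c_1m\log^3m\le n/2$, so that $n=\Theta(m\log^3m)$. Let $\beta=O(\log^5m)$ be an integer bounding $|E(H)|-e(J)$ for all $J$ with $|J|\le2k+n/m$. Put
\[
p=\lfloor(n-\beta-e(J_0))/2\rfloor,\qquad g=\lceil p/(m+1)\rceil=\Theta(\log^3m).
\]
Spread $g(m+1)-p\le m$ evenly over nonnegative integers $q_1,\dots,q_g$. Each of them is at most $m/d$. Adding to $J_0$ distinct spare modes with these parameters gives a set $J$ with $n-\beta-1\le e(J)\le n-\beta$. We pad $H$ to $n$ edges and apply Lemma~\ref{lem:embed}.
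\end{proof}

\begin{corollary}
The maximum number of minimal clique transversals in a graph with $n$ vertices lies between $2^{n-O(\log^5n)}$ and $2^n/\sqrt n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:strong} to $\{A\to B,\ B\to C\}$, and join two facts when they do not conflict.
\end{proof}

\paragraph{\emph{No strong pair.}}
For $Z\subseteq U$, let $\K(Z)$ be the family of inclusion-minimal non-closed sets containing $Z$.

\begin{lemma}\label{lem:tower}
For every $Z$, we have $|\K(Z)|\le|F|$, and any two distinct members of $\K(Z)$ form a crossing pair. If $F$ has no strong pair, all members of $\K(Z)$ have the same closure.
\end{lemma}

\begin{proof}
For $X\in\K(Z)$ there is a dependency $P\to Q$ in $F$ with $P\subseteq X$ and $Q\not\subseteq X$. Then $Z\cup P$ is not closed, so $X=Z\cup P$. This gives the count. For distinct $X,Y\in\K(Z)$, the set $X\cap Y$ contains $Z$ and is a proper subset of $X$, so it is closed. If $X\not\subseteq Y^+$, the same holds for $X\cap Y^+$, and the pair is strong. Without strong pairs, we thus have $X\subseteq Y^+$ and, symmetrically, $Y\subseteq X^+$.
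\end{proof}

Suppose that $F$ has no strong pair. Put $Z_0=\emptyset$. As long as $\K(Z_i)$ is nonempty, let $Z_{i+1}$ be the common closure of its members. The sequence increases strictly, so it ends at some $Z_h$ with $\K(Z_h)=\emptyset$. The \emph{width} of $F$ is $\max_i|\K(Z_i)|$. For example, $w\geq2$ pairwise incomparable keys have width $w$.

\begin{theorem}\label{th:class}
Suppose that $F$ has no strong pair.
\begin{enumerate}
\item If the width is at most $1$, then $\delta_F(n)=\Theta(n)$.
\item If the width is $2$, then $\Omega(\sqrt n)\le\delta_F(n)\le\sqrt n\cdot2^{O(\sqrt{\log n})}$.
\item If the width is at least $3$, then $\delta_F(n)\le\sqrt n\cdot2^{O(\sqrt{\log n})}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds in 2 and 3 follow from Lemma~\ref{lem:tower} and Proposition~\ref{pro:low}, and $\delta_F(n)\le n$ always holds. For the lower bounds, assume that the width is at most $2$. We argue by downward induction on $i$ about relations $r$ whose $n$ facts all agree on $Z_i$. If $i=h$, there are no conflicts, so $\tau(r)=n$ and $\delta(r)\ge\sqrt n/2$.

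Let $i<h$ and $\K(Z_i)=\{X,Y\}$, possibly with $X=Y$. Split $r$ into groups $r_1,\dots,r_g$ according to the values on $Z_{i+1}$. Facts from different groups agree on a set that contains $Z_i$ but not $Z_{i+1}=X^+=Y^+$. Such a set is non-closed iff it contains $X$ or $Y$. Regard each group as an edge joining its $X$-value to its $Y$-value in a bipartite multigraph $H$. Then facts from different groups conflict iff the two edges meet.

If the width is at most $1$, then always $X=Y$. So the conflict graph is built from single vertices by disjoint unions and joins, and it is $P_4$-free. The minimal transversals of its maximal independent sets are then its maximal cliques~\cite{KLNSW}. There are at most $3^{n/3}$ of them~\cite{MM}, which proves 1.

In general, a repair of $r$ consists of a maximal matching of $H$ and a repair of each group in that matching. A set $T$ is therefore a transversal iff the groups $r_j$ in which $T\cap r_j$ is a transversal form a transversal for $H$. So a minimal $T$ consists of a minimal transversal for $H$ and a minimal transversal for each of its groups. Hence $\tau(r)\le\tau(H)\prod_j\tau(r_j)$, that is,
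\[
\delta(r)\ge\delta(H)+\sum_{j=1}^g\big(\delta(r_j)-1\big),
\]
where all terms are nonnegative. By induction, $\delta(r_j)\ge c'\sqrt{|r_j|}$ for a constant $c'>0$. Call a group \emph{large} if $|r_j|\ge4/c'^2$; it then contributes at least $\frac{c'}2\sqrt{|r_j|}$. If the large groups hold at least $n/2$ facts, the sum is at least $\frac{c'}2\sqrt{n/2}$. Otherwise $g\ge c'^2n/8$, and $\delta(H)=\Omega(\sqrt n)$ by Proposition~\ref{pro:up}. The induction has at most $|U|$ steps, which proves 2.
\end{proof}

\begin{corollary}
Let $F$ consist of at most two functional dependencies. Then $\delta_F(n)$ lies between $\frac12\log n$ and $O(\log^5n)$ if $F$ has a strong pair. Otherwise it is $n^{1/2+o(1)}$ if the width is $2$, and $\Theta(n)$ if the width is at most $1$. There are no other cases.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:tower}, the width is at most $|F|$. Apply Theorems~\ref{th:strong} and~\ref{th:class}.
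\end{proof}

\section{Conclusions}\label{sec:concl}

We have examined how far the bound of $2^n$ disjunctions can be improved for subset repairs under a fixed set of functional dependencies. If the set has a strong pair, as $\{A\to B,\ B\to C\}$ does, at most a quasi-polynomial factor can be saved. For two incomparable keys the saving is $2^{n^{1/2+o(1)}}$. These two behaviors, together with an exponential saving, account for all sets of at most two dependencies.

Several questions remain. For sets with no strong pair and width at least three, such as three keys, we only know that the deficiency lies between $\frac12\log n$ and $n^{1/2+o(1)}$. For two keys, the factor $2^{O(\sqrt{\log n})}$ comes from Behrend's construction, and we do not know whether it is needed. We also do not know whether some fixed set of dependencies comes within a polynomial factor of Sperner's bound. Finally, our constructions use repairs of different cardinalities, so the corresponding questions for the cardinality-based repairs of~\cite{MCM} are not answered here.

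\end{document}
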